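# Sharp bounds for random ε nets and embeddings in $\ell_\infty^N$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $N(n,\varepsilon)$ be the least number of independent uniformly distributed vectors which, in the unit ball of every $n$-dimensional normed space, form an $\varepsilon$ net with probability at least $1/2$. For $n\ge2$ and $0<\varepsilon\le1/16$ we prove that
$$N(n,\varepsilon)=(2/\varepsilon)^n\big(a_n\ln(1/\varepsilon)+O(n\ln\ln(1/\varepsilon))\big),$$
where $a_n=(3-2\sqrt2)n+O(1)$ is explicit and the implied constants are absolute. We also prove that, for $0<\varepsilon<1$, a matrix $\Gamma$ with $N\ge Cn\varepsilon^{-n}$ independent rows, uniform in the dual ball, satisfies $(1-\varepsilon)\|x\|\le\|\Gamma x\|_\infty\le\|x\|$ for all $x$ with probability at least $1-e^{-n}$. For $n\ge 2$ and $\varepsilon\le1/2$ this number of uniform rows is optimal in the worst case, up to an absolute constant.

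*Keywords:* random ε-nets, random embeddings into $\ell_\infty$, random polytopes, Macbeath regions.

## 1 Introduction

Let $X=(\mathbb R^n,\|\cdot\|)$ be a normed space and let $X_1,\dots,X_N$ be independent and uniformly distributed in the unit ball of $X^*$. Gordon, Litvak, Pajor and Tomczak-Jaegermann ([GLPT], Theorems 3.1 and 3.3) proved that for $N=(4/\varepsilon)^{2n}$ these vectors are very likely to form an $\varepsilon$ net of that ball. They deduced that the map $\Gamma x=(\langle x,X_i\rangle)_{i=1}^N$ satisfies
$$(1-\varepsilon)\|x\|\le\|\Gamma x\|_\infty\le\|x\|\qquad\text{for all }x\in\mathbb R^n.\tag{1}$$
In this note we find how many vectors each of the two conclusions requires in the worst case.

We begin with nets. For $n\ge2$ and $0\le k\le n-1$ put
$$\lambda_{n,k}=\binom{n-1}{k}^{-1}\sum_{j=0}^k\binom{n-1}{j},\qquad a_n=\max_{0\le k\le n-1}\frac{k}{\lambda_{n,k}}.$$
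Thus $a_2=1/2$, $a_3=2/3$, $a_4=6/7$, and we shall see that $a_n=(3-2\sqrt2)n+O(1)$. With $N(n,\varepsilon)$ as in the abstract, we show (Theorems 3.1 and 3.3, Corollary 3.4) that for $0<\varepsilon\le1/16$
$$N(n,\varepsilon)=\Big(\frac2\varepsilon\Big)^n\Big(a_n\ln\frac1\varepsilon+O\Big(n\ln\ln\frac1\varepsilon\Big)\Big).\tag{2}$$
This determines $N(n,\varepsilon)$ up to a factor $1+o(1)$ as $\varepsilon\to0$, uniformly in the dimension. In the whole range $0<\varepsilon\le1$ we obtain the order $(2/\varepsilon)^nn\ln(2/\varepsilon)$.

For comparison, the argument of [GLPT], run with an auxiliary net of mesh of order $\varepsilon/n$, gives the upper bound $C(2/\varepsilon)^nn\ln(2n/\varepsilon)$. Precise asymptotics for random coverings of a fixed set in a fixed dimension were found by Janson [J] and Penrose [Pe]. In Penrose's results on covering a polytope by Euclidean balls, the dimension of a face competes with its solid angle. The constant $a_n$ comes from the same competition, optimized over all norms.

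We turn to embeddings. Property (1) says that the convex hull of the vectors $\pm X_i$ contains $1-\varepsilon$ times the dual ball. Such inclusions were studied in [GiM] and [BCH]. The best general bound known to us is due to Naszódi [N]. For a convex body $K$ with centroid at the origin, he showed that the convex hull of $Cn\varepsilon^{-n}\ln(e\varepsilon^{-n})$ uniform points contains $(1-\varepsilon)K$ with high probability.

We remove the factor $\ln(e\varepsilon^{-n})=1+n\ln(1/\varepsilon)$, for all such bodies and all $0<\varepsilon<1$ (Theorem 4.2). We also show that the remaining order $n\varepsilon^{-n}$ is optimal for $\varepsilon\le1/2$ (Theorem 4.3). In this range, therefore, the worst case for (1) needs fewer vectors than the worst case for nets, by a factor of order $2^n\ln(1/\varepsilon)$. Our optimality statements concern uniform sampling. If the rows may be chosen freely, then $C^n\varepsilon^{-(n-1)/2}$ of them suffice for $\varepsilon<1/2$ ([NNR], improving [Ba]).

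Both upper bounds rest on a count of the points near which a convex body has little volume (Lemma 2.1). For (2) we also need a sharp volume estimate (Lemma 3.2). Roughly, it says that an $\varepsilon$-ball centered at a point where the body is flat in $k$ directions has probability at least $\lambda_{n,k}(\varepsilon/2)^n$.

## 2 Notation and preliminary results

The letters $C,c,C_1,\dots$ stand for positive absolute constants; $C$ and $c$ may change from line to line. We write $|\cdot|$ for the Euclidean norm, for cardinality, and for volume in the appropriate dimension. The Euclidean unit ball is $B$, the polar of $K$ is $K^0$, and "symmetric" means symmetric about the origin. A convex body is *centered* if its centroid is the origin.

By $\mathcal N(F,L)$ we denote the least number of translates of $L$ covering $F$. A set is *$r$-separated* with respect to a symmetric convex body $D$ if its points are at mutual distances at least $r$ in $\|\cdot\|_D$. A translate of $\rho D$ contains at most $(1+2\rho/r)^n$ points of such a set. Nets in a symmetric body $K$ are taken with respect to $\|\cdot\|_K$.

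For $x$ in a convex body $K$, the Macbeath region, moved to the origin, is
$$M(x)=(K-x)\cap(x-K).$$
By the Brunn–Minkowski inequality, $|M(x)|^{1/n}$ is concave on $K$.

If $F$ is a symmetric convex body in a subspace $E$ and $L$ is a symmetric convex body in $\mathbb R^n$, then, with volumes taken in $E$,
$$|F|\le\mathcal N(F,L)\,|F\cap L|.\tag{3}$$
Indeed, a nonempty set $G=F\cap(z+L)$ satisfies $(G-G)/2\subset F\cap L$, so $|G|\le|F\cap L|$.

We use the following classical facts about a convex body $K\subset\mathbb R^n$ (see [AGM]).

- $|K-K|\le4^n|K|$ (Rogers–Shephard).
- If $K$ is symmetric, then $|K||K^0|\ge c^n|B|^2$ (Bourgain–Milman).
- If $K$ is centered, then $|K||K^0|\le|B|^2$ (Blaschke–Santaló), $|K\cap-K|\ge2^{-n}|K|$ (Milman–Pajor), and every half-space containing $0$ contains at least $1/e$ of the volume of $K$ (Grünbaum).

We also use Pisier's theorem ([P], Chapter 7): for every symmetric convex body $D\subset\mathbb R^n$ there is a symmetric ellipsoid $\mathcal E$ such that for all $s\ge1$
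$$\max\{\mathcal N(D,s\mathcal E),\ \mathcal N(\mathcal E,sD),\ \mathcal N(D^0,s\mathcal E^0),\ \mathcal N(\mathcal E^0,sD^0)\}\le e^{Cn/s}.\tag{4}$$

The first lemma combines two known ideas. Volume products were used to count caps and Macbeath regions in [NNR] and [AFM], and adding a normal vector to a point is the device of Bronshtein and Ivanov [BI].

**Lemma 2.1** *Let $K,D\subset\mathbb R^n$ be convex bodies, with $D$ symmetric, and let $A,V\ge1$. Let $S$ be $1$-separated with respect to $D$ and contained in a translate of $A^2D$. Assume that for every $x\in S$*
$$x+D\subset K\qquad\text{and}\qquad|M(x)\cap AD|\le V|D|.$$
*Then $|S|\le C^nV^2$.*

**Proof:** After a linear transformation, (4) holds with $\mathcal E=B$. For $x\in S$ put
$$Q_x=(K-x)^0+A^{-1}B\subset D^0+B.$$
The polar of $Q_x-Q_x$ lies in $M(x)\cap AB$, which has volume at most $C^nV|B|$ by (3) and (4). The Bourgain–Milman and Rogers–Shephard inequalities give $|Q_x|\ge c^n|B|/V$. Let $c_x$ be the centroid of $Q_x$ and let $P_x=(Q_x-c_x)^0$. By the Blaschke–Santaló inequality and the inclusion $Q_x-c_x\subset2(D^0+B)$,
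$$|P_x|\le C^nV|B|,\qquad P_x\supset\tfrac14(D\cap B).$$

Consider the sets $U_x=A^{-2}x+(c_x+Q_x)/2$, and suppose that $U_x$ meets $U_{x'}$. Then $w=x'-x$ equals $A^2(y-y')$ for some $y\in(c_x+Q_x)/2$ and $y'\in Q_{x'}$. Since $w\in K-x$ and $-w\in K-x'$, every $y''\in Q_x$ satisfies
$$\langle y''-y,w\rangle=\langle y'',w\rangle+\langle y',-w\rangle-\frac{|w|^2}{A^2}\le2+\frac{2|w|}A-\frac{|w|^2}{A^2}\le3.$$
As $Q_x-y\supset(Q_x-c_x)/2$, we get $w\in6P_x$.

For a fixed $x$, the disjoint sets $x'+\frac14(D\cap B)$ corresponding to such $x'$ therefore lie in $x+7P_x$. Since $|D\cap B|\ge c^n|B|$, there are at most $C^nV$ of them. So no point belongs to more than $C^nV$ of the sets $U_x$. Each $U_x$ has volume at least $c^n|B|/V$, and all of them lie in one translate of $D+D^0+B$, whose volume is at most $C^n|B|$ by (4). Comparing volumes completes the proof. $\square$

The next lemma gives a covering whose size does not grow as $\eta\to0$.

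**Lemma 2.2** *Let $K\subset\mathbb R^n$ be a centered convex body and let $K_s=K\cap-K$. Let $f\ge0$ be concave on $K$, with $f(0)=1$ and $|M(x)|\le f(x)^n|K|$ for $x\in K$. For $0<\varepsilon<1$ and $\eta>0$ put*
$$W=\{x\in(1-\varepsilon)K\ \mid\ f(x)\le(1+\eta)\varepsilon\}.$$
*Then $\mathcal N(W,\eta\varepsilon K_s)\le(C(1+\eta)^2)^n$.*

**Proof:** Let $0<r<1$ and $b\ge1$. Apply Lemma 2.1, with $D=rK_s$, $V=(2b)^n$ and $A$ sufficiently large, to a maximal $1$-separated subset of $\{x\in(1-r)K\mid f(x)\le br\}$. It shows that the latter set is covered by $(Cb^2)^n$ translates of $rK_s$. For $\eta\ge1$ it remains to take $r=\varepsilon$ and $b=1+\eta$.

For $\eta<1$ put $\theta=1-\varepsilon+\eta\varepsilon$ and $r=\eta\varepsilon/\theta$. If $x\in W$, then $x/\theta\in(1-r)K$, and concavity gives
$$\theta f(x/\theta)\le f(x)-(1-\theta)\le2\eta\varepsilon.$$
Thus $f(x/\theta)\le2r$. Hence $W/\theta$ is covered by $C^n$ translates of $rK_s$, as required. $\square$

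Finally we record some properties of the numbers $\lambda_{n,k}$.

**Lemma 2.3** *For $n\ge2$ and $0\le k\le n-1$,*
$$\lambda_{n,k}=\frac12+\frac n2\int_0^1(1+u)^k(1-u)^{n-1-k}\,du.\tag{5}$$
*Moreover, $a_n=(3-2\sqrt2)n+O(1)$, and $\lambda_{n,k_0}\to6.75$ as $n\to\infty$, where $k_0=\lfloor0.46n\rfloor$. The numbers $b_n=n/a_n$ satisfy $1\le b_n\le\min\{C,2^n\}$.*

**Proof:** Both sides of (5) equal $1$ for $k=0$. Both satisfy the recursion $\lambda_{n,k}=1+\frac k{n-k}\lambda_{n,k-1}$; for the right hand side, integrate by parts.

Let $n$ be large and $k\le k_0$. The integrand equals $(1-u^2)^k(1-u)^{n-1-2k}$, and $1-ku^2\le(1-u^2)^k\le1$. Hence, with $\kappa=k/n$,
$$\lambda_{n,k}=\frac{1-\kappa}{1-2\kappa}+O(1/n).$$
On $[0,1/2]$ the function $\kappa(1-2\kappa)/(1-\kappa)$ has maximum $3-2\sqrt2>1/6$, attained at $\kappa=1-1/\sqrt2$. By (5), $\lambda_{n,k}$ increases with $k$, so $k/\lambda_{n,k}\le n/6$ for $k>k_0$. This gives the asymptotics of $a_n$ and the bound $b_n\le C$. Lastly, $n\ge a_n\ge(n-1)/2^{n-1}\ge n/2^n$. $\square$

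## 3 Random ε nets in normed spaces

In this section $K$ is a symmetric convex body in $\mathbb R^n$, $n\ge2$, and $X_1,\dots,X_N$ are independent and uniformly distributed on $K$.

**Theorem 3.1** *Let $0<\varepsilon\le1$ and $m=N(\varepsilon/2)^n\ge2n$. Then $\{X_1,\dots,X_N\}$ is an $\varepsilon$-net in $K$ with probability at least*
$$1-(m/n)^{Cn}\,\varepsilon^{-a_n}e^{-m}.$$

For a radius $0<\delta\le1$ and $x\in K$ put
$$\Lambda(x)=2^n\,\frac{|K\cap\delta^{-1}(K-x)|}{|K|},$$
so that $\mathbb P\{X_1\in x+\delta K\}=\Lambda(x)(\delta/2)^n$. The following lemma attaches a dimension $k$ to each point at which $\Lambda$ is small.

**Lemma 3.2** *Let $t\ge t_0$, where $t_0$ is a sufficiently large absolute constant. Let $0<\delta\le1/4$ and $r=\delta/(nt)$. For every $x\in(1-r)K$ with $\Lambda(x)<b_n$ there is $k\in\{0,\dots,n-1\}$ such that*
$$|M(x)\cap ArK|\le(Ct^6)^nA^k\,|rK|\qquad\text{for all }A\ge1,\tag{6}$$
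$$\Lambda(x)\ge k/a_n-C/t.\tag{7}$$

**Proof:** Put $h=1-\|x\|_K$ and $M=M(x)$. We have $h<\delta$, since otherwise $\Lambda(x)=2^n\ge b_n$. Let $v=x/\|x\|_K$. The set $K\cap\delta^{-1}(K-x)$ contains
$$-\frac{1-h/\delta}2\,v+\frac{1+h/\delta}2\,K.$$
Hence $(1+h/\delta)^n\le\Lambda(x)\le C$, which gives $h\le C\delta/n=Ctr$.

After a linear transformation, $v$ is the last basis vector. Let $\pi$ be the coordinate projection onto $\mathbb R^{n-1}$. For $z\in\pi K$ let $[\alpha(z),\beta(z)]$ be the chord of $K$ over $z$, and let $\ell=\beta-\alpha$. The function $\ell$ is even and concave, with maximum $\ell(0)=2$. So the sets
$$D_\sigma=\{z\in\pi K\ \mid\ \ell(z)\ge2-2\sigma\},\qquad0\le\sigma\le1,$$
are symmetric and convex, and
$$D_{\theta\sigma}\supset\theta D_\sigma\quad(0\le\theta\le1),\qquad|K|=2\int_0^1|D_\sigma|\,d\sigma\ge\frac2n|\pi K|.\tag{8}$$

*Step 1: the choice of $k$.* Let $\mathcal E_1,\mathcal E_2\subset\mathbb R^{n-1}$ be ellipsoids satisfying (4) for $\pi K$ and $\pi M$ respectively. We may assume that $\mathcal E_1$ is the Euclidean unit ball. Let $\rho_1,\dots,\rho_{n-1}$ be the semi-axes of $\mathcal E_2$. Let $k$ be the number of those with $\rho_i\ge t^6r$, and let $E$ be the span of the corresponding axes.

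The intersection $\mathcal E_2\cap Ar\mathcal E_1$ lies in the ellipsoid with semi-axes $\sqrt2\min\{\rho_i,Ar\}$. Using (3) twice, together with (4), we get
$$|\pi M\cap Ar\,\pi K|\le C^n|\mathcal E_2\cap Ar\mathcal E_1|\le C^n(t^6r)^{n-1-k}(Ar)^k|\pi K|.$$
The longest chord of $M$ parallel to $v$ is the central one, of length $2h\le Ctr$. With (8), this proves (6).

We shall also need the estimate
$$\mathcal N\big(\pi K\cap E,\ (4t^2r)^{-1}\pi M\big)\le e^{Cn/t^2}.\tag{9}$$
To see it, apply (4) with $s=t^2$ and project orthogonally onto $E$. This covers $\pi K\cap E$ by $e^{Cn/t^2}$ translates of $t^2\mathcal E_1\cap E$, which is contained in $(t^4r)^{-1}\mathcal E_2$. Now apply (4) to $\mathcal E_2$ with $s=t^2/4$.

*Step 2: reduction to the sets $D_\sigma$.* Put $L=M/(2\delta)$. Since $M\subset K-x$, $x-v\in M$ and $\delta\le1/4$, we have
$$\delta^{-1}(K-x)\supset K-x+(\delta^{-1}-1)M\supset K-v+L.$$
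Thus $\Lambda(x)\ge2^n|R|/|K|$, where $R=K\cap(K+L-v)$.

Let $[\alpha',\beta']\supset[\alpha,\beta]$ be the chord of $K+L$ over $z\in\pi K$, and let $\ell'=\beta'-\alpha'$. By the symmetry of $K$ and $L$, the chords of $R$ over $z$ and $-z$ have lengths
$$\big(\min\{\ell,\ \beta'-\alpha-1\}\big)_+\qquad\text{and}\qquad\big(\min\{\ell,\ \beta-\alpha'-1\}\big)_+,$$
where all functions are evaluated at $z$. Their average is at least $\frac12(\min\{\ell,\ell+\ell'-2\})_+$. This is the measure of the set of $\sigma\in[0,1]$ for which $\ell\ge2-2\sigma$ and $\ell'\ge2\sigma$. The last inequality holds whenever $z\in D_{1-\sigma}+\pi L$. Therefore
$$|R|\ge\int_0^1|D_\sigma\cap(D_{1-\sigma}+\pi L)|\,d\sigma.\tag{10}$$

*Step 3: the integrand in (10).* For $\sigma\le1/2$ it equals $|D_\sigma|$. Now let $\sigma=(1+u)/2$, where $0<u<u_0=\min\{1,t/n\}$, and put $\theta=(1-u)/(1+u)$. Then $\theta\sigma=1-\sigma$ and $1-\theta\le2t/n$. Set
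$$F=D_\sigma\cap E\cap(4t^2r)^{-1}\pi M.$$
We have $(1-\theta)F\subset\pi L$, so by (8)
$$\theta D_\sigma+(1-\theta)F\subset D_\sigma\cap(D_{1-\sigma}+\pi L).$$

By (3) and (9), $|F|\ge e^{-Cn/t^2}|D_\sigma\cap E|$, and $D_\sigma\cap E$ is the largest section of $D_\sigma$ parallel to $E$. So for each nonempty section $G=D_\sigma\cap(z+E)$, $z\in E^\perp\subset\mathbb R^{n-1}$, the Brunn–Minkowski inequality gives
$$|\theta G+(1-\theta)F|\ge|G|^\theta|F|^{1-\theta}\ge e^{-C/t}|G|.$$
The set on the left lies in $\theta z+E$. Integrating over $z$, we find that the integrand in (10) is at least $e^{-C/t}\theta^{n-1-k}|D_\sigma|$. For $k=0$ this follows directly from (8).

*Step 4: integration.* Define $\omega(\sigma)$ to be $1$ on $[0,1/2]$, to be $((1-\sigma)/\sigma)^{n-1-k}$ on $(1/2,(1+u_0)/2)$, and to be $0$ elsewhere. Both $\omega$ and, by (8), $\sigma^{1-n}|D_\sigma|$ are non-increasing on $(0,1]$. Chebyshev's integral inequality for the probability measure $n\sigma^{n-1}d\sigma$ yields
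$$|R|\ge e^{-C/t}\int_0^1\omega(\sigma)|D_\sigma|\,d\sigma\ge e^{-C/t}\,\frac{|K|}2\int_0^1\omega(\sigma)\,n\sigma^{n-1}d\sigma.$$
Consequently
$$\Lambda(x)\ge e^{-C/t}\lambda_k^*,\qquad\text{where}\quad\lambda_k^*=\frac12+\frac n2\int_0^{u_0}(1+u)^k(1-u)^{n-1-k}du.$$

If $n\le t$, then $\lambda_k^*=\lambda_{n,k}\ge k/a_n$. Suppose that $n>t\ge t_0$. For $k\le k_0$ the integrand is at most $e^{-cnu}$, so
$$\lambda_k^*\ge\lambda_{n,k}-Ce^{-ct}\ge k/a_n-C/t.$$
For $k>k_0$, Lemma 2.3 gives $\lambda_k^*\ge\lambda_{k_0}^*\ge6\ge b_n\ge k/a_n$ when $t_0$ is large. Since $k/a_n\le C$, (7) follows in every case. $\square$

**Proof of Theorem 3.1:** Put $t=m/n$ and $y=m-a_n\ln(1/\varepsilon)$. We must bound the probability of failure by $t^{Cn}e^{-y}$. We may assume that $y\ge0$ and $t\ge t_0\ge4$, since otherwise this bound exceeds $1$ for large $C$.

Let $\delta=\varepsilon/(1+2/m)$ and $r=\delta/m=\delta/(nt)$. Then $\delta+2r=\varepsilon$ and
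$$m':=N(\delta/2)^n\ge m-2n\ge2n.$$
Let $S$ be a maximal $r$-separated subset of $(1-r)K$ with respect to $K$. It is a $2r$-net in $K$. So the sample is an $\varepsilon$-net if it meets $x+\delta K$ for every $x\in S$, and the probability of failure is at most
$$\sum_{x\in S}e^{-m'\Lambda(x)}.\tag{11}$$

Let $f(x)=(|M(x)|/|K|)^{1/n}$. The set $K\cap\delta^{-1}(K-x)$ contains $K\cap(K-x)$, which is a translate of $M(x/2)$. Hence $\Lambda(x)\ge(2f(x/2))^n\ge1$. In particular, $\Lambda(x)\le\lambda$ implies $2f(x/2)\le1+\lambda/n$. It follows that
$$\mathcal N\big(\{x\in K\mid\Lambda(x)\le\lambda\},\ (\lambda/n)K\big)\le C^n\qquad(\lambda\ge1).\tag{12}$$
Indeed, for $\lambda\le n$ this is Lemma 2.2 with parameters $1/2$ and $\eta=\lambda/n$, and for $\lambda>n$ it is trivial.

By (12), at most $(C\lambda t/\varepsilon)^n$ points of $S$ satisfy $\Lambda\le\lambda$. Therefore, for $b\in\{1,b_n\}$,
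$$\sum_{x\in S,\ \Lambda(x)\ge b}e^{-m'\Lambda(x)}\le\sum_{j\ge1}\Big(\frac{C(b+j)t}\varepsilon\Big)^ne^{-m'(b+j-1)}\le\Big(\frac{Ct}\varepsilon\Big)^ne^{-m'b}.\tag{13}$$
For $\varepsilon>1/4$ the choice $b=1$ proves the theorem. From now on let $\varepsilon\le1/4$.

Suppose that $1\le\lambda\le b_n$ and $\lambda\ge k/a_n-C/t$. Using $y\ge0$ and $a_n\ln(1/\varepsilon)\le nt$, we obtain
$$m'\lambda\ge\big(a_n\ln(1/\varepsilon)+y-2n\big)\lambda\ge k\ln(1/\varepsilon)+y-Cn.\tag{14}$$
By (13) and (14) with $\lambda=b_n$ and $k=n$, the points with $\Lambda\ge b_n$ contribute at most $(Ct)^ne^{-y}$ to (11).

Divide the other points into classes $S_0,\dots,S_{n-1}$ according to the number $k$ given by Lemma 3.2. By (12), each class is covered by $C^n$ translates of $A^2rK$, where
$$1\le A^2=b_n/(nr)\le Ct/\varepsilon.$$
In each translate apply Lemma 2.1 with $D=rK$ and, by (6), $V=(Ct^6)^nA^k$. This gives
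$$|S_k|\le(Ct^{13})^n\varepsilon^{-k}.$$
By (7) and (14), each point of $S_k$ contributes at most $C^n\varepsilon^ke^{-y}$. Summing over $k$, we see that (11) is at most $(Ct^{13})^ne^{-y}$. $\square$

Next we show that $a_n$ cannot be replaced by a smaller number.

**Theorem 3.3** *For every $n\ge2$ and $0<\varepsilon\le1/16$ there is a symmetric polytope $K\subset\mathbb R^n$ with the following property. If*
$$N(\varepsilon/2)^n\le a_n\ln(1/\varepsilon)-C_1n\ln\ln(1/\varepsilon),$$
*then $\{X_1,\dots,X_N\}$ is an $\varepsilon$-net in $K$ with probability at most $1/\ln(1/\varepsilon)$.*

**Proof:** We use the second moment method. Let $\mu$ be the law of $X_1$, and let $(A_i)_{i\in I}$ be finitely many sets with $\mu(A_i)\le p\le1/2$. Let $\Omega_i$ be the event that the sample misses $A_i$. Then
$$\frac{\mathbb P(\Omega_i\cap\Omega_j)}{\mathbb P(\Omega_i)\mathbb P(\Omega_j)}\le\big(1+4\mu(A_i\cap A_j)\big)^N.$$
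Chebyshev's inequality for $\sum_i\mathbf 1_{\Omega_i}/\mathbb P(\Omega_i)$ shows that the sample meets all the sets with probability at most
$$\frac{(1-p)^{-N}}{|I|}+\frac1{|I|^2}\sum_{i\ne j}\big(e^{4N\mu(A_i\cap A_j)}-1\big).\tag{15}$$

Put $t=\ln(1/\varepsilon)$ and $m=N(\varepsilon/2)^n$. We may assume that $t$ exceeds a large absolute constant, since otherwise the hypothesis is void for large $C_1$. Let $l=\lfloor n/t\rfloor$, $d=n-l\ge2$ and $\tau=1/(nt)$. Choose $k$ with $a_d=k/\lambda_{d,k}$, and write $\lambda=\lambda_{d,k}$. By Lemma 2.3,
$$k\ge cn,\qquad1\le\lambda\le C,\qquad a_n\le a_d+Cl\le a_d+Cn/t.$$

Let $K$ consist of the points $(s,a,b,z)\in\mathbb R\times\mathbb R^{d-1-k}\times\mathbb R^k\times\mathbb R^l$ such that
$$|s|\le1,\qquad\|a\|_\infty\le1-|s|,\qquad\|b\|_\infty\le1+\tau-|s|,\qquad\|z\|_\infty\le1.$$
Factors of dimension zero are omitted. Note that $|K|\ge2^n/d$.

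For $u\in[-\tau,\tau]^k$ and $w\in\{-1,1\}^l$ the point $(1,0,u,w)$ belongs to $K$. The part of $K$ within distance $\varepsilon$ of it lies in the set $A_{u,w}$ of points $(1-\varepsilon s,\varepsilon a,u+\varepsilon b,z)$ with
$$0\le s\le1,\quad\|a\|_\infty\le\min\{s,1-s\},\quad\|b\|_\infty\le1+\tau-s,\quad\|z\|_\infty\le1,\quad\|z-w\|_\infty\le\varepsilon.$$
So an $\varepsilon$-net must meet every $A_{u,w}$. We have
$$\frac{|A_{u,w}|}{|K|}\le\Big(\frac\varepsilon2\Big)^n d\,2^{d-1}\int_0^1\min\{s,1-s\}^{d-1-k}(1+\tau-s)^k\,ds\le e^{2/t}\lambda\Big(\frac\varepsilon2\Big)^n=:p.$$
For the second inequality, use $1+\tau-s\le(1+2\tau)(1-s)$ on $[0,1/2]$, bound the integral over $[1/2,1]$ by $(1/2+\tau)^d/d$, and apply (5). Note that $p\le C\varepsilon^2\le1/t$.

Let $U$ be a maximal subset of $[-\tau,\tau]^k$ with mutual $\ell_1$-distances at least $4\varepsilon t$. By comparison of volumes,
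$$|U|\ge k!\Big(\frac\tau{4\varepsilon t}\Big)^k\ge\Big(\frac c{\varepsilon t^2}\Big)^k\ge e^{kt}t^{-3n}.$$
We apply (15) to the sets $A_{u,w}$ with $u\in U$ and $w\in\{-1,1\}^l$. Sets with different $w$ are disjoint. For equal $w$, corresponding sections parallel to $\mathbb R^k$ are congruent cubes of side at most $4\varepsilon$, centered at the points $u$. Hence for $u\ne u'$
$$\mu(A_{u,w}\cap A_{u',w})\le p\exp\big(-\|u-u'\|_1/(4\varepsilon)\big)\le pe^{-t}.$$

Since $a_d\lambda=k$, the hypothesis gives
$$-N\ln(1-p)\le m\lambda(1+C/t)\le kt+Cn-C_1n\ln t.$$
So the first term of (15) is at most $1/(2t)$ when $C_1$ is large. The second term is at most $2^{-l}(\exp(Cnte^{-t})-1)$. For $n\le t^2$ this is at most $Ct^3e^{-t}$, and for $n>t^2$ it is at most $2^{1-n/(2t)}\le2^{1-t/2}$. Both bounds are below $1/(2t)$. $\square$

**Corollary 3.4** *Let $n\ge2$. Formula (2) holds for $0<\varepsilon\le1/16$. For all $0<\varepsilon\le1$,*
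$$c\,(2/\varepsilon)^nn\ln(2/\varepsilon)\le N(n,\varepsilon)\le C\,(2/\varepsilon)^nn\ln(2/\varepsilon).$$

**Proof:** Let $\varepsilon\le1/16$ and $t=\ln(1/\varepsilon)>e$. Take the least $N$ for which $m\ge a_nt+C_2n\ln t$. By Theorem 3.1 the probability of failure is at most $((2+C_2)t)^{Cn}t^{-C_2n}$, which is below $t^{-n}$ for large $C_2$. Together with Theorem 3.3, this proves (2).

The upper bound for all $\varepsilon$ follows in the same way, with $m\ge C_2n\ln(2/\varepsilon)$. The lower bound follows from (2) when $\varepsilon$ is below a small absolute constant. For the remaining $\varepsilon$, take $K=[-1,1]^n$ and apply (15) to the $2^n$ sets $K\cap(w+\varepsilon K)$, where $w$ is a vertex. They have measure $(\varepsilon/2)^n$ and null intersections. So the sample is an $\varepsilon$-net with probability at most $2^{-n}e^{2m}$, which is less than $1/2$ for $m\le n/8$. $\square$

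## 4 Random embeddings in $\ell_\infty^N$

Here we do not require the sample to be a net. Let $X_1,\dots,X_N$ be independent and uniformly distributed on a centered convex body $K\subset\mathbb R^n$. The half-space depth of a point $x$ is
$$q(x)=\inf_{y\ne0}\mathbb P\{\langle X_1,y\rangle\ge\langle x,y\rangle\}\le1/2.$$
We treat two cases together:

(a) $K$ is centered, $P=\operatorname{conv}\{X_1,\dots,X_N\}$, and $\bar q=q$;

(b) $K$ is symmetric, $P=\operatorname{conv}\{\pm X_1,\dots,\pm X_N\}$, and $\bar q=2q$.

It is known that a sample of size $Cn/q(x)$ is likely to capture a single point $x$ (see [HLO]). We prove the form that we need by the block argument for stable compression schemes from [BHMZ].

**Lemma 4.1** *In both cases, if $n\le m\le N\bar q(x)$, then $\mathbb P\{x\notin P\}\le(2e^3m/n)^ne^{-m}$.*

**Proof:** Split the sample into $\lceil m\rceil$ blocks, each of size at most $2N/m$. For a set $I$ of $n$ blocks, define $P_I$ as $P$, but using only these blocks. If $x\notin P_I$, let $z_I$ be the point of $P_I$ nearest to $x$ in the Euclidean norm, and put
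$$H_I=\{w\ \mid\ \langle w-x,x-z_I\rangle\ge0\}.$$
This half-space has probability at least $q(x)$. In case (b) it does not contain $0$, so $H_I\cup-H_I$ has probability at least $2q(x)$.

Suppose that $x\notin P$, and let $z$ be the nearest point of $P$. By Carathéodory's theorem in the supporting hyperplane at $z$, we have $z\in P_I$ for some $I$. Then $z_I=z$, and $H_I$ is disjoint from $P$. So all sample points outside $I$ avoid $H_I$, and in case (b) also $-H_I$.

For a fixed $I$ these points are independent of $H_I$, and there are at least $N-2nN/m$ of them. The probability that they all avoid a set of measure at least $m/N$ is at most $e^{2n-m}$. There are at most $(2em/n)^n$ choices of $I$. $\square$

**Theorem 4.2** *Let $0<\varepsilon<1$. Put $m=N\varepsilon^n/e$ in case (a) and $m=N\varepsilon^n$ in case (b). If $m\ge n$, then*
$$\mathbb P\{(1-\varepsilon)K\not\subset P\}\le(Cm/n)^ne^{-m}.$$
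*In particular, if $s\ge n$ and $N\ge Cs\varepsilon^{-n}$, then for every $n$-dimensional normed space (1) holds with probability at least $1-e^{-s}$.*

**Proof:** Enlarging $C$, we may assume that $m\ge4n$. Put $f=(q/q(0))^{1/n}$. By the Brunn–Minkowski inequality, $f$ is an infimum of concave functions on $K$, so it is concave. A half-space containing $x$ contains at least half of $x+M(x)$, whence
$$|M(x)|/|K|\le2q(x)\le f(x)^n.$$
Thus Lemma 2.2 applies to $f$. Also $N\bar q(x)\ge m(f(x)/\varepsilon)^n$, by Grünbaum's inequality in case (a) and by symmetry in case (b).

Let $\delta=\varepsilon/(1+1/m)$ and $r=\delta/m$. Then $\delta+r=\varepsilon$ and $m':=m(\delta/\varepsilon)^n\ge m-n$. Let $S$ be a maximal $r$-separated subset of $(1-\delta)K$ with respect to $K_s$. Since $(1-\delta)K\subset\operatorname{conv}S+rK$, comparing support functions gives $(1-\varepsilon)K\subset\operatorname{conv}S$. So it suffices to bound the probability that $S\not\subset P$.

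By concavity, $f\ge\delta$ on $S$. For $j\ge1$ let $S_j$ consist of the points of $S$ with
$$1+(j-1)/m\le f(x)/\delta<1+j/m.$$
By Lemma 2.2, $S_j$ is covered by $(Cj^2)^n$ translates of $jrK_s$. Hence $|S_j|\le(Cj^3)^n$. For $x\in S_j$ we have $N\bar q(x)\ge m_j:=m'(1+(j-1)n/m)$, and
$$m-n+\tfrac34(j-1)n\le m_j\le jm.$$
Lemma 4.1 now gives
$$\mathbb P\{S\not\subset P\}\le(Cm/n)^ne^{-m}\sum_{j\ge1}\big(j^4e^{-3(j-1)/4}\big)^n,$$
and the last sum is at most $C^n$.

For the final assertion, apply case (b) to the unit ball of $X^*$ and note that $\|\Gamma x\|_\infty=\max_{y\in P}\langle x,y\rangle$. $\square$

It remains to show that the factor $n$ is needed. We use Gordon's comparison inequality ([Go], Lemma 3.1) in the following form. Let $J$ be a nonempty finite set, let $T$ be a nonempty compact set of unit vectors in $\mathbb R^J$, and let $\gamma\in\mathbb R^J$. Let $g,g_i\in\mathbb R^{n-1}$ $(i\in J)$, $h\in\mathbb R^J$ and $\zeta\in\mathbb R$ be independent and standard Gaussian. Then for every real $s$
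$$\mathbb P\Big\{\min_{y\in T}\Big(\Big|\sum_iy_ig_i\Big|+\langle y,\gamma\rangle\Big)+\zeta\ge s\Big\}\ge\mathbb P\Big\{|g|+\min_{y\in T}\langle y,h+\gamma\rangle\ge s\Big\}.\tag{16}$$
Its application to random systems of linear inequalities follows Stojnic [St].

**Theorem 4.3** *Let $n\ge2$, $0<\varepsilon\le1/2$ and $X=\mathbb R\oplus_\infty\ell_2^{n-1}$. If $N\le cn\varepsilon^{-n}$, then (1) holds with probability at most $1/4$.*

**Proof:** Put $m=N\varepsilon^n$. The dual ball is a double cone. After changing the signs of some rows, we can write $X_i=(1-s_i,s_iu_i)$. Here $\mathbb P\{s_i\le s\}=s^n$ on $[0,1]$, and $u_i$ is uniform in the Euclidean unit ball of $\mathbb R^{n-1}$ and independent of $s_i$. Testing (1) on the vector $(1,0)$ shows that its probability is at most $m$. So we may assume that $n$ is large.

We look for $\xi\in\mathbb R^{n-1}$ with $|\xi|\le1$ such that the norm one vector $x=(1,\xi/\sqrt n)$ violates (1). The inequality $\langle x,X_i\rangle>-(1-\varepsilon)$ always holds. The inequality $\langle x,X_i\rangle<1-\varepsilon$ is equivalent to
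$$\sqrt n\,\langle\xi,u_i\rangle<d_i:=n(1-\varepsilon/s_i).\tag{17}$$
This is automatic for $i$ outside $J=\{i\mid s_i\le2\varepsilon\}$.

Write $u_i=\rho_ig_i/|g_i|$, where the Gaussian vectors $g_i$ and the radii $\rho_i$ are independent of each other and of the $s_i$. We have $\mathbb P\{\rho_i\le s\}=s^{n-1}$. By this and the standard Gaussian tail and small ball estimates, there is an absolute constant $R\ge1$ such that
$$\mathbb P\big\{\sqrt n\,\rho_i/|g_i|\notin[1/R,R]\big\}\le4^{-n}.$$
Since $\mathbb E|J|=2^nm$, these ratios lie in $[1/R,R]$ for all $i\in J$, outside an event of probability at most $2^{-n}m$. When they do, (17) follows from
$$\langle\xi,g_i\rangle<\gamma_i:=\min\{d_i/R,\ Rd_i\},\qquad i\in J.\tag{18}$$

Let $T$ be the set of unit vectors in $\mathbb R^J$ with non-negative coordinates. If (18) has no solution with $|\xi|\le1$, then $J\neq\emptyset$, and the separation theorem gives $y\in T$ with $|\sum_iy_ig_i|+\langle y,\gamma\rangle\le0$. Condition on the $s_i$ and apply (16) with $s=\sqrt n/4$. Since $\langle y,h+\gamma\rangle\ge-|(h+\gamma)_-|$ on $T$, the probability that there is no solution is at most
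$$\mathbb P\{\zeta\ge\sqrt n/4\}+\mathbb P\{|g|<\sqrt n/2\}+\frac{16}n\,\mathbb E\sum_{i\in J}(h_i+\gamma_i)_-^2.$$
The first two terms are at most $Ce^{-cn}$.

To estimate the expectation, substitute $s_i=\varepsilon e^{w/n}$. The expected number of indices in $dw$ is $me^w\,dw$. For $0\le w\le n\ln2$ we have $\gamma_i\ge w/(2R)$, and so
$$\mathbb E_h(h_i+\gamma_i)_-^2\le e^{-\gamma_i^2/2}\le e^{-w^2/(8R^2)}.$$
For $w<0$ we have $|\gamma_i|\le R|w|e^{|w|/n}$ and $\mathbb E_h(h_i+\gamma_i)_-^2\le1+\gamma_i^2$. Thus the expectation is at most
$$m\int_0^\infty e^{w-w^2/(8R^2)}dw+m\int_0^\infty\big(1+R^2w^2e^{2w/n}\big)e^{-w}dw\le Cm.$$
Altogether, (1) holds with probability at most $Cm/n+Ce^{-cn}$. This is at most $1/4$ when $n$ is large and $m/n$ is below a small absolute constant. $\square$

## References

[AGM] S. Artstein-Avidan, A. Giannopoulos, V. D. Milman, *Asymptotic Geometric Analysis, Part I*, Amer. Math. Soc., Providence, 2015.

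[AFM] S. Arya, G. D. da Fonseca, D. M. Mount, *Economical convex coverings and applications*, arXiv:2303.08349.

[Ba] A. Barvinok, *Thrifty approximations of convex bodies by polytopes*, Int. Math. Res. Not. (2014), 4341–4356.

[BHMZ] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy, *Proper learning, Helly number, and an optimal SVM bound*, Proceedings of the Conference on Learning Theory, 2020.

[BCH] S. Brazitikos, G. Chasapis, L. Hioni, *Random approximation and the vertex index of convex bodies*, arXiv:1512.02449.

[BI] E. M. Bronshtein, L. D. Ivanov, *The approximation of convex sets by polyhedra*, Siberian Math. J. 16 (1975), 852–853.

[GiM] A. A. Giannopoulos, V. D. Milman, *Concentration property on probability spaces*, Adv. Math. 156 (2000), 77–106.

[Go] Y. Gordon, *On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$*, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

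[GLPT] Y. Gordon, A. E. Litvak, A. Pajor, N. Tomczak-Jaegermann, *Random ε nets and embeddings in $\ell_\infty^N$*, Studia Math. 178 (2007), 91–98.

[HLO] S. Hayakawa, T. Lyons, H. Oberhauser, *Estimating the probability that a given vector is in the convex hull of a random sample*, Probab. Theory Related Fields 185 (2023), 705–746.

[J] S. Janson, *Random coverings in several dimensions*, Acta Math. 156 (1986), 83–118.

[N] M. Naszódi, *Approximating a convex body by a polytope using the epsilon-net theorem*, Discrete Comput. Geom. 61 (2019), 686–693.

[NNR] M. Naszódi, F. Nazarov, D. Ryabogin, *Fine approximation of convex bodies by polytopes*, arXiv:1705.01867.

[Pe] M. D. Penrose, *Random Euclidean coverage from within*, Probab. Theory Related Fields 185 (2023), 747–814.

[P] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*, Cambridge University Press, Cambridge, 1989.

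[St] M. Stojnic, *Another look at the Gardner problem*, arXiv:1306.3979.
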